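# VARIABLE DEGREES AND THE PREDICTABILITY OF SATISFIABILITY: A PHASE TRANSITION INSIDE THE MODEL RB THRESHOLD

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph learners are often asked to predict whether a random constraint instance is satisfiable. In Model RB, low-degree statistics cannot detect a planted solution near the threshold, which suggests that local observations say little about this label. We analyze the true satisfiability label inside the critical window. Our results are asymptotic in the number n of variables and assume the classical conditions: arity k ≥ 2, domain size n^α with α > 1/k, and tightness p ≤ 1 − 1/k. We identify an explicit critical exponent α_c(k, p). For α < α_c, comparing one sum over the variable degrees with a deterministic cutoff decides satisfiability with vanishing error, without reading any relation table. The transition is then Gaussian, with width n^{(1−α/α_c)/2+o(1)} constraints, and the cutoff is explicit above a smaller exponent α_0. For α > α_c, the width is bounded and the label is asymptotically independent of all scopes together with all but a growing number of tables. Bounded-degree polynomial classifiers and small constant-depth circuits then do no better than a constant guess. Both phases follow from one formula for the conditional probability of satisfiability.

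## 1 Introduction

Satisfiability is a standard test of whether graph learning can recover a global property from local observations. The test is informative inside the critical window, where both labels occur at the same size and density. Model RB appears to leave no local clue there, because its expected number of solutions does not depend on where the constraints are placed. The grouping of the solutions does depend on it. For example, if one variable occurs in no constraint and has q values, then solutions come in groups of q, and the expected number of groups is q times smaller than the expected number of solutions. Variables of low degree have a weaker effect of the same kind.

Anonymous (2027) studies the local-global question in Model RB by comparing planted with random instances. For 1/k < α < 1 and densities of threshold order, that paper proves that statistics of logarithmic degree cannot separate the two. Planting, however, weights an instance by its number of solutions, whereas satisfiability asks only whether this number is positive. The planted comparison therefore does not settle whether the label itself is predictable.

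Three questions remain: (i) what are the *width and shape* of the transition; (ii) which *observations* carry information about the label inside it; and (iii) can a *local learner* use them? The threshold density has been known since Xu & Li (2000). For the window, we know only of enclosing intervals (Zhao et al., 2008) and second-moment bounds for large domains (Xu & Zhou, 2023).

In this paper, we answer these questions under the assumptions of the classical threshold theorem. The contributions are as follows.

- We derive the conditional probability of satisfiability as a function of one degree score, up to a deterministic offset. The offset can be taken to be zero when α > α_0.
- For α < α_c, we prove that this score decides satisfiability with vanishing error and that the transition is Gaussian. One round of message passing computes the score. This phase contains all four parameter settings of Anonymous (2027).
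- For α > α_c, we prove that the transition has bounded width, and that no predictor stable under resampling a relation table beats a constant guess asymptotically.

## 2 Problem Setup and Preliminaries

### 2.1 Finite Model RB and the critical range

An instance $X=(S,R)$ has $n$ variables with domain $[q]$ and $m$ independent constraints. Constraint $a$ has a uniform $k$-subset $S_a\subseteq[n]$ as its scope. Its table $R_a$ of allowed tuples is an independent uniform subset of $[q]^k$ of size $\rho q^k$. We write SAT for the event that $X$ has a solution, and $d_v$ for the number of scopes containing $v$.

**Assumption 1 (Classical regime).** The parameters $k\ge2$, $\alpha>1/k$ and $0<p\le1-1/k$ are fixed. As $n\to\infty$, we have $q\sim n^\alpha$ and $\rho\to1-p$.

Assumption 1 is in force throughout. Logarithms are natural. Put

$$L=\log(1/\rho),\qquad m_1=\frac{n\log q}{L}.$$

The expected number of solutions, $q^n\rho^m$, equals one at $m=m_1$. The *critical range* is $|m-m_1|\le n$. Instances are satisfiable with high probability below this range and unsatisfiable with high probability above it (Appendix B.6).

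### 2.2 The degree score and its exponents

**Definition 2.1 (Degree score).** Let

$$h(d)=\log\frac{q\rho^d}{1-(1-\rho^d)^q},\qquad H=\sum_{v=1}^n h(d_v),\qquad T=n\log q-mL-H. \tag{1}$$

The term $h(d)$ accounts for the alternative values that a variable of degree $d$ can take within a solution.

**Definition 2.2 (Critical exponents).** Let $\gamma=k/[-\log(1-p)]$ and $\psi(\theta)=\gamma\,(1-(1-p)^\theta)-\theta$. Define

$$c_j=\max_{0\le\theta\le j}\psi(\theta)\quad(j=1,2),\qquad \alpha_c=\frac1{c_2},\qquad \alpha_0=\frac1{4c_1-c_2}.$$

Since $\psi'(\theta)=k(1-p)^\theta-1$, we have

$$c_1=\gamma p-1,\qquad c_2=\begin{cases}\gamma p(2-p)-2,&(1-p)^2\ge1/k,\\[2pt] \dfrac{k-1-\log k}{-\log(1-p)},&(1-p)^2<1/k.\end{cases}$$

The function $\psi$ is strictly concave, with $\psi(0)=0$ and $\psi'(0)>0$. Hence

$$0<c_1\le c_2<2c_1, \tag{2}$$

and $\alpha_0<\alpha_c$.

### 2.3 Stable predictors

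Let $X^{(a)}$ be $X$ with table $a$ resampled. A predictor $g(X)\in\{0,1\}$ is *stable* if

$$I(g):=\sum_{a=1}^m\Pr\big(g(X)\ne g(X^{(a)})\big)=o(m).$$

Its dependence on the scopes is unrestricted. As in Anonymous (2027), $\mathcal H_{\le D}$ denotes the polynomials of degree at most $D$ in the table entries, with coefficients that may depend on the scopes.

## 3 Local Predictability of Satisfiability

In this section, $m=m(n)$ is any sequence in the critical range. Appendix B contains the proofs.

### 3.1 The degree law

**Theorem 3.1 (Degree law).** There are deterministic offsets $b=b(n,m)$, with $|b|\le n^{1-2\alpha c_1+o(1)}+o(1)$, such that

$$\pi:=1-\exp(-e^{T+b})$$

has the following property. For every sequence $\ell\to\infty$ with $\ell\le m$,

$$\mathbb E\,\big|\Pr(\mathrm{SAT}\mid S,R_1,\dots,R_{m-\ell})-\pi\big|\longrightarrow0. \tag{3}$$

If $\alpha>\alpha_0$, one may take $b=0$.

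Taking $\ell=m$ gives the probability of satisfiability given the scopes. Taking $\ell$ to grow slowly shows that almost all of the tables add nothing to this prediction, even with unlimited computation. The theorem includes $\alpha=\alpha_c$.

### 3.2 Below the critical exponent, degrees decide

Let $\Gamma^2=n\operatorname{Var}h(D_*)$, where $D_*$ is Poisson with mean $k\log q/L$.

**Theorem 3.2 (Predictable phase).** Suppose $\alpha<\alpha_c$.

1. The rule that answers SAT exactly when $T+b>0$ has error probability $o(1)$.
2. We have $\Gamma=n^{(1-\alpha/\alpha_c)/2+o(1)}$. There are integers $m_*$, with $m_1-m_*=n^{1-\alpha c_1+o(1)}$, such that for fixed $x\in\mathbb R$ and $m=m_*+\lfloor x\Gamma/L\rfloor$,
$$\Pr(\mathrm{SAT})\longrightarrow\Pr\big(\mathcal N(0,1)>x\big).$$

The window is thus narrower than $\sqrt n$. It lies below the first-moment point $m_1$ by much more than its own width.

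**Corollary 3.3 (One round suffices).** Suppose $\alpha<\alpha_c$. On the variable–constraint incidence graph, one round of sum aggregation, a node-wise map, a sum readout and a threshold decide satisfiability with error $o(1)$. The map and threshold depend on the model parameters. For $k=2$, the same holds on the deduplicated microstructure graph of Anonymous (2027), with constant node features.

Table 1 lists the exponents for binary constraints. For $k=2$, Eq. (2) and $c_1<1$ give $\alpha_c>1/2$, so the predictable phase is nonempty for every admissible $p$. For larger $k$ it is nonempty exactly when $c_2<k$.

**Table 1:** Exponents for $k=2$.

| $p$ | $c_1$ | $c_2$ | $\alpha_0$ | $\alpha_c$ |
|---|---|---|---|---|
| 0.25 | 0.738 | 1.042 | 0.523 | 0.960 |
| 0.30 | 0.682 | 0.860 | 0.535 | 1.162 |
| 0.50 | 0.443 | 0.443 | 0.753 | 2.259 |

The settings $\alpha\in\{0.6,0.8\}$ and $p\in\{0.3,0.5\}$ of Anonymous (2027) all satisfy $\alpha<\alpha_c$. At these parameters, a planted solution is invisible to logarithmic degree, while the true label is decided by a statistic of degree zero in the tables. The two facts are compatible because planting leaves the law of the scopes unchanged.

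### 3.3 Above the critical exponent, stable prediction fails

**Theorem 3.4 (Unpredictable phase).** Suppose $\alpha>\alpha_c$. There are real numbers $m_*=m_*(n)$ in the critical range such that Eq. (3) holds with $\pi$ replaced by the deterministic value

$$1-\exp(-\rho^{\,m-m_*}).$$

In particular, this value equals $\Pr(\mathrm{SAT})+o(1)$.

**Corollary 3.5 (Optimality of the degree score).** For every $\alpha>1/k$, each stable predictor satisfies

$$\Pr(g=\mathbf 1_{\mathrm{SAT}})\le\mathbb E\max\{\pi,1-\pi\}+o(1),$$

and the rule $\mathbf 1\{\pi\ge1/2\}$ attains this value. For $\alpha>\alpha_c$, the bound is the accuracy of the better constant guess, up to $o(1)$. The following predictors are stable, even when chosen as a function of the scopes:

- signs of polynomials of fixed degree in the table entries;
- AND/OR/NOT circuits on the table entries, of fixed depth $t\ge2$ and size $\exp(o(m^{1/(t-1)}))$.

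Moreover, $\mathbb E[f\cdot(\mathbf 1_{\mathrm{SAT}}-\pi)]\to0$ whenever $f\in\mathcal H_{\le D}$, $\mathbb Ef^2\le1$ and $D=o(m)$.

### 3.4 From solution clusters to degrees

The proof has two main steps. We first fix the scopes and show that the instance is unsatisfiable with probability about $e^{-\lambda}$, where $\lambda$ is essentially the expected number of solution clusters. Clusters can be very large, so we count each solution with the reciprocal of its cluster size. This weight decreases as more tuples are allowed, which lets a correlation inequality replace a second-moment calculation.

We then compare $\log\lambda$ with $T$ one constraint at a time. Their increments differ only through pairs of adjacent variables that can both change value. Consequently, $\log\lambda-T$ has variance at most $n^{1-2\alpha c_2+o(1)}+o(1)$, whereas the squared fluctuation scale of $T$ is $n^{1-\alpha c_2+o(1)}$. The latter diverges below $\alpha_c$ and vanishes above it.

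## 4 Conclusion

In the classical regime of Model RB, the variable degrees carry all the information about satisfiability that a stable predictor can use. This information determines the label below $\alpha_c$ and vanishes above it. Failure to detect a planted solution therefore does not imply that satisfiability is locally unpredictable.

The results are asymptotic, and the small exponents make no promise about accuracy at experimental sizes. The rule produces neither a solution nor a refutation. For $\alpha\le\alpha_0$, its offset is defined as an expectation and is not given in closed form. The lower bound covers stable predictors and does not cover every graph network.

# Appendix

## A Conventions and Standard Tools

Constants depend only on $k,\alpha,p$. Estimates are proved for arbitrary sequences $m(n)$ in a stated range, so they are uniform over that range. The symbols $\mathbb P_S$ and $\mathbb E_S$ denote conditioning on the scopes. Distances are Hamming distances. We use four published results.

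- **Harris (1960).** Two increasing functions of independent Bernoulli variables are nonnegatively correlated, as are two decreasing functions.
- **Efron & Stein (1981).** If $f$ is a function of independent inputs and $f_a$ does not depend on input $a$, then $\operatorname{Var}f\le\sum_a\mathbb E(f-f_a)^2$.
- **Boppana (1997).** A circuit of fixed depth $t$ and size $s$ has average sensitivity $O((\log s)^{t-1})$ on the uniform Boolean cube.
- **Kane (2014).** The sign of a polynomial of fixed degree on $\{0,1\}^m$ has average sensitivity at most $\sqrt m\,(\log m)^{O(1)}$.

## B Technical Proofs and Derivations

### B.1 Degree estimates

Put $w(d)=\min\{1,q\rho^d\}$.

**Lemma B.1 (Moments of the degree weights).** Let $j\in\{1,2\}$.

1. We have $w(d)/8\le h(d)\le w(d)\log(1+q)$ and $0\le h(d)-h(d+1)\le L$.
2. If $m\ge(1-o(1))m_1$ and $u\ne v$, then
$$\mathbb Ew(d_v)^j\le q^{-c_j+o(1)},\qquad \mathbb E[w(d_u)^jw(d_v)^j]\le q^{-2c_j+o(1)}.$$
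3. If $D$ is Poisson with mean $(\gamma+o(1))\log q$, then $\mathbb Eh(D)^j=q^{-c_j+o(1)}$.

*Proof.* For $A=1+\mathrm{Bin}(q-1,\rho^d)$, the binomial theorem gives

$$e^{-h(d)}=\mathbb E[1/A]. \tag{B.1}$$

Thus $h$ is decreasing, and Jensen's inequality gives $h(d)\le\log(1+q\rho^d)$. Also $h(d)\ge\frac12\Pr(A\ge2)\ge w(d)/8$. The denominator in Eq. (1) decreases with $d$, so $h(d)-h(d+1)\le L$. This proves part 1.

Let $\theta\in[0,j]$ attain $c_j$. Then $w(d)^j\le(q\rho^d)^\theta$. For a set $U$ of one or two variables,

$$\mathbb E\prod_{v\in U}(q\rho^{d_v})^\theta=q^{\theta|U|}\Big(1-\tfrac{k|U|}{n}(1-\rho^\theta)+O(n^{-2})\Big)^m\le q^{-|U|c_j+o(1)}.$$

This proves part 2. The Poisson generating function gives the upper bound in part 3 in the same way.

For the lower bound, put $x=(1-p)^\theta\ge1/k$ and $d=\lceil x\gamma\log q\rceil$. Stirling's formula gives $\Pr(D=d)=q^{-\gamma(1-x)+k\theta x+o(1)}$, while $w(d)=q^{1-kx+o(1)}$. Therefore

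$$\Pr(D=d)\,w(d)^j=q^{-c_j-(j-\theta)(kx-1)+o(1)}.$$

At the maximizer, either $\theta=j$ or $kx=1$. Part 1 completes the proof. □

### B.2 Passing to independent table entries

In Model RD, each table entry is allowed independently with probability $\rho$. In either model, put

$$\xi_\ell=\Pr(\text{no solution}\mid S,R_1,\dots,R_{m-\ell}).$$

**Lemma B.2 (Replacement).** For every $S$, every $\ell\le m$ and $j\in\{1,2\}$, the values of $\mathbb E_S\xi_\ell^j$ in Models RB and RD differ by $O(m/q^k)$.

*Proof.* Consider $j$ instances that share their first $m-\ell$ tables and have independent remaining tables. Then $\mathbb E_S\xi_\ell^j$ is the probability that all of them are unsatisfiable. Given all tables but one, this event is either impossible or says that the remaining table misses a fixed set of tuples.

Let that set have size $t$, and put $\bar p=1-\rho$ and $N=q^k$. The probability is $\bar p^{\,t}$ in Model RD and $\prod_{i<t}(\bar pN-i)_+/(N-i)$ in Model RB. The latter lies between $\bar p^{\,t}(1-t^2/(\bar pN))$ and $\bar p^{\,t}$. Since $t^2\bar p^{\,t}$ is bounded, replacing one table costs $O(1/N)$. There are at most $2m$ tables. □

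The error is $o(1)$ in the critical range because $\alpha>1/k$. **Sections B.3–B.5 work in Model RD.** A function or event is called increasing if it increases when more tuples are allowed.

### B.3 Geometry around a solution

For an assignment $\sigma$, let $X^\sigma$ be $X$ with the tuple $\sigma_{S_a}$ allowed in every table $a$. It has the law of $X$ conditioned on $\sigma$ being a solution. Two variables are adjacent if they share a scope.

Given an instance $X$ with a solution $\sigma$, let $C_\sigma(X)$ be the set of solutions within distance $n/2$ of $\sigma$. We use the following terms.

- The solution $\sigma$ is *separated* if no solution has distance in $[n/8,7n/8]$ from it.
- A variable is *loose* if some member of $C_\sigma(X)$ differs from $\sigma$ there.
- A set $J$ is *movable* if some solution differs from $\sigma$ exactly on $J$.

Every connected component of a movable set is movable, since a scope meets at most one component.

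Let $\iota(\sigma,\tau)$ count the scopes on which $\sigma$ and $\tau$ agree completely. Define

$$\varepsilon(S)=q^{-n}\sum_{\tau:\ \mathrm{dist}(\sigma,\tau)>n/2}\rho^{-\iota(\sigma,\tau)}\,\mathbf 1\{\iota(\sigma,\tau)\ge1\}.$$

This quantity does not depend on $\sigma$.

**Lemma B.3 (Overlap estimates).** There is a constant $K$ with the following properties. Call $X^\sigma$ *regular* if $\sigma$ is separated and no connected movable set has size in $(K,n/8)$.

1. If $m\ge(1-o(1))m_1$, then $X^\sigma$ is regular with probability at least $1-n^{-20}$. Each fixed variable is loose with probability $o(1)$.
2. In the critical range, $\mathbb E\varepsilon(S)\to0$.

*Proof.* Put $\omega=p/(1-p)\le k-1$ and

$$G(y)=\frac{\log(1+\omega y^k)}{\log(1+\omega)}-y.$$

On $(0,1)$, the second derivative of $G$ has the sign of $k-1-\omega y^k>0$. Since $G(0)=G(1)=0$, the function is negative on $(0,1)$.

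The expected number of solutions of $X^\sigma$ that agree with $\sigma$ on exactly $yn$ variables is at most

$$2^nq^{n(1-y)}\big(\rho+(1-\rho)y^k\big)^m\le q^{n(G(y)+o(1))}.$$

Hence, for fixed $\eta\in(0,1/8)$, a solution at distance in $[\eta n,7n/8]$ exists with probability at most $e^{-n}$.

Next let $|J|=j\le\eta n$. Put $x=j/n$ and $i_a=|S_a\cap J|$. Given the scopes, $J$ is movable with probability at most $q^j\prod_a\rho^{\mathbf 1\{i_a\ge1\}}$. If $J$ is connected, then $\sum_a(i_a-1)_+\ge j-1$. Take $z=\max\{1,1/(x\log^2n)\}$. The bounds $\Pr(i_a\ge1)\ge kx(1-k\eta)$ and $\Pr(i_a=t)\le\binom ktx^t$ give

$$\mathbb E\big[\rho^{\mathbf 1\{i_a\ge1\}}z^{(i_a-1)_+}\big]\le1-(1-\rho)kx(1-k\eta)+\frac{2^kx}{\log^2n}.$$

The expected number of connected movable $j$-sets is therefore at most

$$(e/x)^j\,q^j\,(x\log^2n)^{j-1}\,q^{-j(\gamma p(1-k\eta)-o(1))}\le n\,q^{-c_1j/2},$$

provided $\eta$ is small. Summing over $j>K$, for large $K$, proves regularity. By symmetry, a fixed variable is loose with probability at most $\sum_{j\ge1}jq^{-c_1j/2}+e^{-n}=o(1)$.

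For part 2, let $A\sim\mathrm{Bin}(n,1/q)$ and $\omega_n=(1-\rho)/\rho$. Since $\rho^{-\iota}\mathbf 1\{\iota\ge1\}\le(\rho^{-\iota}-1)/(1-\rho)$,

$$(1-\rho)\,\mathbb E\varepsilon(S)\le\sum_{a<n/2}\Pr(A=a)\big[(1+\omega_n(a/n)^k)^m-1\big].$$

For $a\le a_0=n^{1-1/k}/\log n$, the bracket is $o(1)$. For $a_0<a\le\eta n$, the summand is at most

$$\big(en/(aq)\big)^a\exp(Ca\eta^{k-1}\log n)\le n^{-a(\alpha-1/k-C\eta^{k-1}-o(1))}.$$

These terms sum to $o(1)$ when $\eta$ is small. Each remaining term is at most $q^{n(G(a/n)+o(1))}$, and their sum is also $o(1)$. □

### B.4 Satisfiability given the scopes

If $\sigma$ is a separated solution, call $C_\sigma(X)$ a *cluster*. By the triangle inequality, $C_\tau(X)=C_\sigma(X)$ for each of its members $\tau$. Distinct clusters are therefore disjoint, and each contributes exactly one to

$$Y(X)=\sum_{\sigma\text{ solves }X}\frac1{|C_\sigma(X)|}.$$

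Fix $\sigma$ and write $Z_{\rm near}=|C_\sigma(X^\sigma)|$. Symmetry under relabeling values gives

$$\lambda=\lambda(S):=\mathbb E_SY(X)=q^n\rho^m\,\mathbb E_S[1/Z_{\rm near}].$$

Let $\nu$ be the law of $X^\sigma$ given $S$, reweighted proportionally to $1/Z_{\rm near}$. For a property $\mathcal A$ of an instance and a solution that is invariant under relabeling values,

$$\mathbb E_S\sum_{\sigma\text{ solves }X}\frac{\mathbf 1\{\mathcal A(X,\sigma)\}}{|C_\sigma(X)|}=\lambda\,\nu(\mathcal A). \tag{B.2}$$

The weight is decreasing, so Harris's inequality gives

$$\nu(\mathcal A)\le\mathbb P_S\big(\mathcal A(X^\sigma,\sigma)\big)\qquad\text{for increasing }\mathcal A. \tag{B.3}$$

**Lemma B.4 (A Janson-type bound for clusters).** In the critical range,

$$\mathbb P_S(\text{no solution})\le e^{-\lambda}+\delta(S),$$

where $\delta\ge0$ and $\mathbb E\delta(S)\to0$.

*Proof.* Call $(X,\sigma)$ *bad* if either of the following holds:

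- $\sigma$ is not separated in $X^\sigma$;
- for some set $W$ of at least $3n/8$ variables, $\sigma$ satisfies every constraint of $X$ whose scope lies in $W$.

The second event has probability at most $2^n(1-c)^m=o(1)$ for a constant $c>0$. Put $\delta(S)=\mathbb P_S(\text{bad})+\varepsilon(S)$. Lemma B.3 gives $\mathbb E\delta\to0$.

Let $Z$ count the solutions of $X$, and let $F(x)=\mathbb E_Se^{-xZ}$ for $x\ge0$. Call an assignment *far* if its distance from $\sigma$ exceeds $n/2$. Let $Z_{\rm far}$ count the far solutions of $X^\sigma$. By Harris's inequality,

$$-F'(x)=q^n\rho^m\,\mathbb E_Se^{-x(Z_{\rm near}+Z_{\rm far})}\ge u(x)\,\mathbb E_Se^{-xZ_{\rm far}}, \tag{B.4}$$

where $u(x)=q^n\rho^m\,\mathbb E_Se^{-xZ_{\rm near}}$ and $\int_0^\infty u=\lambda$. We claim that

$$\mathbb E_Se^{-xZ_{\rm far}}\ge F(x)-\delta. \tag{B.5}$$

Mark each assignment independently with probability $1-e^{-x}$. By symmetry, we may take $\sigma$ uniform and independent of everything else. It suffices to bound by $\varepsilon(S)$ the probability that $(X,\sigma)$ is not bad, $X$ has no marked solution, and $X^\sigma$ has a marked far solution.

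On this event, let $\tau$ be the lexicographically first marked far solution of $X^\sigma$. Let $X^{\sigma,\tau}$ be obtained from $X$ by allowing the $\iota(\sigma,\tau)$ table entries used by both assignments. Then $\tau$ solves $X^{\sigma,\tau}$. Also $\iota(\sigma,\tau)\ge1$, because $\tau$ does not solve $X$.

By separation, $\sigma$ and $\tau$ agree on a set $U$ of fewer than $n/8$ variables, and only constraints inside $U$ have changed. A solution of $X^{\sigma,\tau}$ that is not far would agree with $\sigma$ on at least $3n/8$ variables outside $U$. This would make $(X,\sigma)$ bad. All solutions of $X^{\sigma,\tau}$ are therefore far, and they all solve $X^\sigma$. Hence $\tau$ is the first marked solution of $X^{\sigma,\tau}$.

Let $\beta(\tau)$ be the probability that $\tau$ is the first marked solution of $X$, so that $\sum_\tau\beta(\tau)\le1$. For fixed $\sigma,\tau$, the instance $X^{\sigma,\tau}$ has the law of $X$ conditioned on an event of probability $\rho^{\iota(\sigma,\tau)}$. The probability in question is thus at most

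$$\sum_\tau\beta(\tau)\;q^{-n}\sum_{\sigma:\ \mathrm{dist}(\sigma,\tau)>n/2}\rho^{-\iota(\sigma,\tau)}\mathbf 1\{\iota(\sigma,\tau)\ge1\}\le\varepsilon(S).$$

This proves Eq. (B.5). By Eq. (B.4), the function $(F(x)-\delta)\exp(\int_0^xu)$ is nonincreasing. Letting $x\to\infty$ proves the lemma. □

**Proposition B.5 (Conditional law).** In the critical range, $\mathbb E|\xi_\ell-e^{-\lambda}|\to0$ whenever $\ell\to\infty$ and $\ell\le m$. The same holds in Model RB, with the same function $\lambda(S)$.

*Proof.* First fix $\ell$, and let $X^0$ consist of the first $m-\ell$ constraints. Call a cluster of $X^0$ *rigid* if it is constant on the variables of the last $\ell$ scopes. Let $N$ count the rigid clusters, and put $t=\rho^\ell$ and $V=tN$. Each rigid cluster survives the last $\ell$ tables with probability $t$, and then contributes one to $Y(X)$. Hence $\mathbb E_SV\le\lambda$.

Let $O$ be the set of solutions of $X$ outside the rigid clusters. For $\sigma\in O$ we have $C_\sigma(X)\subseteq O$. A nonempty $O$ therefore contributes at least one to $Y(X)$.

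If $\sigma\in O$, then in $X^0$ either $\sigma$ is not separated or a variable of the last $\ell$ scopes is loose. This is an increasing event. Let $\delta'(S)$ be its conditional probability after planting $\sigma$. Lemma B.3 gives $\mathbb E\delta'\to0$, and Eqs. (B.2)–(B.3) give $\mathbb P_S(O\ne\emptyset)\le\lambda\delta'$.

Put $\zeta=\Pr(O\ne\emptyset\mid S,X^0)$. The survival events are increasing, so Harris's inequality yields

$$\xi_\ell\ge(1-t)^N-\zeta\ge e^{-V}-t-\zeta. \tag{B.6}$$

The last step uses $e^{-tN}-(1-t)^N\le Ne^{-t(N-1)}t^2/2\le t$. Furthermore,

$$e^{-V}-e^{-\lambda}+e^{-\lambda}(V-\lambda)=\int_\lambda^V(e^{-\lambda}-e^{-y})\,dy\ge\tfrac12(e^{-V}-e^{-\lambda})^2,$$

as one sees by inserting the factor $e^{-y}\le1$ in the integral. Combining this with $\mathbb E_SV\le\lambda$ and Lemma B.4 gives

$$\mathbb E_S[\xi_\ell+t+\zeta-e^{-V}]+\tfrac12\mathbb E_S(e^{-V}-e^{-\lambda})^2\le\kappa:=\delta+t+\lambda\delta'.$$

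The first integrand is nonnegative by Eq. (B.6). Thus $\mathbb E_S|\xi_\ell-e^{-\lambda}|\le2\kappa+\sqrt{2\kappa}$.

We use this bound when $\lambda\le\ell$. When $\lambda>\ell$, Lemma B.4 gives the bound $\delta+2e^{-\ell}$. Consequently,

$$\limsup_n\mathbb E|\xi_\ell-e^{-\lambda}|\le2(1-p)^\ell+\sqrt{2(1-p)^\ell}+2e^{-\ell}.$$

The expectation on the left is nonincreasing in $\ell$ by conditional Jensen. This proves the claim in Model RD. Expanding $\mathbb E_S(\xi_\ell-e^{-\lambda})^2$ and applying Lemma B.2 transfers it to Model RB. □

### B.5 Comparing cluster entropy with degrees

Define $\Psi(S)=-\log\mathbb E_S[1/Z_{\rm near}]\in[0,n\log q]$. Then

$$\log\lambda=T+(H-\Psi). \tag{B.7}$$

Let $S^-$ omit the last scope, and write $\nabla f=f(S^-)-f(S)$.

**Lemma B.6 (Matching increments).** For $m_1-n\le m\le n\log^2n$ and $j\in\{1,2\}$,

$$\mathbb E|\nabla\Psi-\nabla H|^j\le n^{-2\alpha c_j+o(1)}+n^{-7}.$$

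*Proof.* Let $X^{\sigma,-}$ be $X^\sigma$ without its last constraint. For $v\in S_m$, let $X^\sigma-v$ be obtained by deleting $v$ and all constraints containing it. Call $S$ *typical* if:

- all degrees are at most $\log^3n$, and any two variables share at most 12 scopes;
- given $S$, each of $X^{\sigma,-}$ and $X^\sigma-v$ for $v\in S_m$ is regular with probability at least $1-n^{-10}$.

Given $S_m$ and the indices of the scopes containing $v$, the instance $X^\sigma-v$ is a planted instance with $n-1$ variables and $m-d_v$ independent constraints. Lemma B.3 applies to it when $d_v\le\log^3n$. Binomial tail bounds and Markov's inequality therefore show that $S$ is typical with probability $1-O(n^{-10})$. Atypical scopes contribute at most $n^{-8+o(1)}$ to the expectation. Fix a typical $S$.

*Step 1: both increments are bounded.* Lemma B.1 gives $0\le\nabla H\le kL$, and monotonicity gives $\nabla\Psi\ge0$.

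Let $X^-$ be $X$ without its last constraint. The solutions of $X$ in one cluster of $X^-$ contribute at most one to $Y(X)$. Hence the solutions of $X$ that are separated in $X^-$ contribute at most $Y(X^-)$. By Eqs. (B.2)–(B.3), their expected contribution is at least $\lambda(S)/2$. It follows that

$$e^{-\nabla\Psi}=\rho\,\lambda(S^-)/\lambda(S)\ge\rho/2.$$

It therefore suffices to compare $e^{-\nabla\Psi}$ with $e^{-\nabla H}$.

*Step 2: factoring out one variable.* Put $Z^-_{\rm near}=|C_\sigma(X^{\sigma,-})|$. For $v\in S_m$, let $A_v$ and $A_v^-$ count the values that $v$ can take in $X^\sigma$ and $X^{\sigma,-}$, respectively, when all other variables are held at $\sigma$. By Eq. (B.1),

$$e^{-\nabla\Psi}=\mathbb E_\nu\frac{Z_{\rm near}}{Z^-_{\rm near}},\qquad e^{-\nabla H}=\prod_{v\in S_m}r_v,\qquad r_v:=\frac{\mathbb E_S[1/A_v^-]}{\mathbb E_S[1/A_v]}.$$

Lemma B.1 gives $0\le1-r_v\le h(d_v-1)\le n^{o(1)}w(d_v)$.

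Let $Z'_v$ count the solutions of $X^\sigma-v$ within distance $n/2$ of $\sigma$. Let $\mathcal E_v$ be the event that one of them changes a neighbor of $v$ or has distance exactly $\lfloor n/2\rfloor$. This event is increasing. Outside it,

$$Z_{\rm near}=A_vZ'_v,\qquad Z^-_{\rm near}=A^-_vZ'_v. \tag{B.8}$$

The pair $(A_v,A_v^-)$ depends only on tables containing $v$, whereas $(Z'_v,\mathcal E_v)$ depends only on the other tables. Therefore

$$\mathbb E_\nu\big[(1-A_v/A_v^-)\mathbf 1_{\mathcal E_v^c}\big]=(1-r_v)\,\nu(\mathcal E_v^c). \tag{B.9}$$

Let $\mathcal L_v$ be the increasing event that $v$ is loose in $X^{\sigma,-}$. Outside $\bigcup_{v\in S_m}(\mathcal L_v\cap\mathcal E_v)$, we have

$$1-\frac{Z_{\rm near}}{Z^-_{\rm near}}=\sum_{v\in S_m}(1-A_v/A_v^-)\mathbf 1_{\mathcal E_v^c}.$$

Indeed, both sides vanish if no $\mathcal L_v$ occurs. If $\mathcal L_v\cap\mathcal E_v^c$ occurs, no other variable of $S_m$ is loose, and the identity follows from Eq. (B.8).

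Take expectations under $\nu$, apply Eqs. (B.9) and (B.3), and expand the product of the $r_v$ to first order. This gives

$$|e^{-\nabla\Psi}-e^{-\nabla H}|\le\sum_{v\in S_m}\Big[k\,\mathbb P_S(\mathcal L_v\cap\mathcal E_v)+(1-r_v)\mathbb P_S(\mathcal E_v)\Big]+\sum_{\{u,v\}\subseteq S_m}(1-r_u)(1-r_v). \tag{B.10}$$

*Step 3: every error involves two variables.* Suppose the two reduced instances are regular. Then $\mathcal L_v$ requires a connected set $J\ni v$ of size at most $K$ that is movable in $X^{\sigma,-}$. Likewise, $\mathcal E_v$ requires a neighbor $u$ of $v$ and a connected set $J'\ni u$ of size at most $K$ that is movable in $X^\sigma-v$. The degree bound leaves $n^{o(1)}$ choices of $J$ and $J'$.

Fix these sets and put $U=J\cup J'$. For each $y\in\{u,v\}$, consider the constraints other than the last that meet $U$ only in $y$. There are at least $d_y-24K-1$ of them. Some value different from $\sigma_y$ must satisfy them all with the other variables held at $\sigma$. This has probability at most $Cw(d_y)$. The two families of constraints are disjoint, so the two events are independent.

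The same argument with $U=J'\cup\{v\}$ treats $\mathcal E_v$ alone. Hence

$$\mathbb P_S(\mathcal L_v\cap\mathcal E_v)\le n^{o(1)}w(d_v)\sum_{u\sim v}w(d_u)+2n^{-10},\qquad \mathbb P_S(\mathcal E_v)\le n^{o(1)}\sum_{u\sim v}w(d_u)+n^{-10}.$$

Step 1, Eq. (B.10) and the degree bound now give

$$|\nabla\Psi-\nabla H|^j\le n^{o(1)}\sum_{v\in S_m}\sum_{u\sim v}w(d_v)^jw(d_u)^j+O(n^{-10}).$$

To average over $S$, sum over the triples $(v,a,u)$ with $v\in S_m\cap S_a$ and $u\in S_a\setminus\{v\}$. Their expected number is $O(\log^2n)$. Condition on $S_m$ and $S_a$, and count degrees only in the remaining scopes, which can only increase $w$. Part 2 of Lemma B.1 finishes the proof. □

**Proposition B.7 (The residual).** In the critical range, put $b=\mathbb E(H-\Psi)$. Then

$$\operatorname{Var}(H-\Psi)\le n^{1-2\alpha c_2+o(1)}+o(1),\qquad |b|\le n^{1-2\alpha c_1+o(1)}+o(1),$$

and $b(n,m+1)-b(n,m)=o(1)$.

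*Proof.* The variance bound follows from Efron–Stein, exchangeability of the scopes, and Lemma B.6 with $j=2$. The case $j=1$ bounds the increments of $b$.

Sum these increments up to $M=\lfloor n\log^2n\rfloor$. With $M$ constraints, $\mathbb EH\le nq\,\mathbb E\rho^{d_v}=o(1)$. Jensen's inequality also gives

$$\mathbb E\Psi\le\mathbb EZ_{\rm near}-1\le\sum_{j\ge1}(nq)^je^{-(1-\rho)jM/n}=o(1).$$

This proves the bound on $|b|$. □

### B.6 Proofs of the main results

Let $D_m$ be Poisson with mean $km/n$, and put $\Gamma_m^2=n\operatorname{Var}h(D_m)$. By Lemma B.1 and Eq. (2), $\Gamma_m^2=n^{1-\alpha c_2+o(1)}$ in the critical range.

**Lemma B.8 (Fluctuations of the score).** Let $m$ lie in the critical range. If $\alpha>\alpha_c$, then $\operatorname{Var}H\to0$. If $\alpha<\alpha_c$, then

$$\frac{H-n\,\mathbb Eh(D_m)}{\Gamma_m}\Longrightarrow\mathcal N(0,1).$$

*Proof.* We have $0\le\nabla H\le\sum_{v\in S_m}h(d_v-1)$. Efron–Stein and Lemma B.1 give $\operatorname{Var}H\le n^{1-\alpha c_2+o(1)}$, which proves the first claim.

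For the second, throw balls independently and uniformly into $n$ bins. Let $H_t$ be the sum of $h$ over the bin counts after $t$ balls. Generate the scopes by grouping the first $km$ balls into blocks of $k$, and replace each block containing a repetition by a fresh scope. The expected number of replacements is $O(\log n)$, so $\mathbb E|H-H_{km}|=O(\log n)$.

Let $N$ be an independent Poisson variable with mean $km$. For $t\ge km-n$,

$$\mathbb E|H_{t+1}-H_t|\le\mathbb Eh(\mathrm{Bin}(t,1/n))\le q\,e^{-(1-\rho)t/n}\le q^{-c_1+o(1)}.$$

Since $|N-km|=O_P(\sqrt m)$, we obtain

$$H-H_N=O_P\big(n^{1/2-\alpha c_1+o(1)}+\log n\big)=o_P(\Gamma_m),$$

using Eq. (2). Finally, $H_N$ is a sum of $n$ independent copies of $h(D_m)$, each bounded by $\log q=o(\Gamma_m)$. Lindeberg's central limit theorem applies. □

**Proof of Theorem 3.1.** Take $b$ from Proposition B.7. By Proposition B.5, it remains to show that $e^{-\lambda}-\exp(-e^{T+b})\to0$ in probability.

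If $\alpha\ge\alpha_c$, then Eq. (B.7) and Proposition B.7 give $\log\lambda-T-b\to0$ in probability. The function $y\mapsto\exp(-e^y)$ is Lipschitz, so the claim follows. Here $2\alpha c_1>1$, so $b=o(1)$ and it can be dropped.

If $\alpha<\alpha_c$, the same results give $\log\lambda-T-b=o_P(\Gamma_m)$. By Lemma B.8,

$$\sup_{y\in\mathbb R}\Pr(|T-y|\le\eta\Gamma_m)\le\eta+o(1)\qquad\text{for each fixed }\eta>0. \tag{B.11}$$

Thus $\log\lambda$ and $T+b$ have the same sign with high probability, and their absolute values diverge in probability. This proves the claim. If also $\alpha>\alpha_0$, then $1-2\alpha c_1<(1-\alpha c_2)/2$. Hence $b=o(\Gamma_m)$, and the same argument applies with $b$ replaced by zero. □

At $m=\lceil m_1-n\rceil$, we have $T+b=nL+o_P(n)$, so the instance is satisfiable with high probability. Monotonicity covers smaller $m$, and the first moment covers $m>m_1+n$. This proves the statement in Section 2.1.

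**Proof of Theorem 3.2.** By Eq. (B.11), $\pi-\mathbf 1\{T+b>0\}\to0$ in probability. Theorem 3.1 with $\ell=m$ gives part 1.

For part 2, take $b$ from Proposition B.7 and put

$$a(m)=L(m_1-m)-n\,\mathbb Eh(D_m)+b(n,m).$$

In the Poisson coupling, increasing $m$ by one adds $k$ balls on average. Each lowers the expected sum by at most $\mathbb Eh(D_m)=o(1)$. With Proposition B.7, this gives $a(m+1)-a(m)=-L+o(1)$.

The function $a$ changes sign in the critical range. Let $m_*$ be the first integer there with $a(m_*)\le0$. Then $a(m_*)=O(1)$. Since $\alpha c_1<1$, Lemma B.1 and the bound on $b$ give $m_1-m_*=n^{1-\alpha c_1+o(1)}$.

For $m=m_*+\lfloor x\Gamma/L\rfloor$, the means of $D_m$ and $D_*$ differ by $n^{-\Omega(1)}$. Their point probabilities have ratio $1+o(1)$ uniformly for $d\le\log^2n$. Larger degrees contribute negligibly because $h(d)\le q\rho^d$. In both cases the variance is asymptotic to the second moment, so $\Gamma_m\sim\Gamma$.

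Lemma B.8 now gives $(T+b)/\Gamma\Rightarrow\mathcal N(-x,1)$. Part 1 completes the proof. □

**Proof of Corollary 3.3.** On the incidence graph, sum aggregation of constant features returns $d_v$ at variable $v$. Applying $h$ at the variable nodes and summing gives $H$.

For $k=2$, the microstructure graph has a node $(v,x)$ for each variable and value. Its edges join values of the same variable and forbidden pairs. If no scope containing $v$ is repeated, the degree of $(v,x)$ is $q-1$ plus a sum of $d_v$ hypergeometric variables, each with mean $(1-\rho)q$.

With high probability, all of these variables are within $\sqrt q\log n$ of their means, and all $d_v$ are at most $\log^3n$. Rounding $(\deg(v,x)-q+1)/((1-\rho)q)$ to the nearest integer $\hat d_{v,x}$ then recovers $d_v$. Only $O_P(\log^2n)$ variables lie in repeated scopes. Therefore

$$q^{-1}\sum_{v,x}h(\hat d_{v,x})=H+O_P(\log^3n).$$

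By Eq. (B.11), this error changes the decision with probability $o(1)$. □

**Proof of Theorem 3.4.** We may take $b=0$, and Lemma B.8 gives $T-\mathbb ET\to0$ in probability. Write $\bar T(m)=\mathbb ET$. Since $\mathbb E\nabla H=o(1)$, its increments are $-L+o(1)$.

Let $m_0$ be the first integer in the critical range with $\bar T(m_0)\le0$, and put $m_*=m_0+\bar T(m_0)/L$. Then

$$\bar T(m)=-L(m-m_*)+o(|m-m_0|).$$

Hence $\exp(-e^{\bar T(m)})-\exp(-\rho^{m-m_*})\to0$, both when $m-m_*$ is bounded and when it diverges. Theorem 3.1 applies. □

**Proof of Corollary 3.5.** Choose $\ell\to\infty$ with $\ell\le m$ and $\ell I(g)/m\to0$. Let $B$ index the $\ell$ smallest terms of $I(g)$, and obtain $X'$ by resampling those tables. Resampling them one at a time shows that $\Pr(g(X)\ne g(X'))\le\ell I(g)/m$.

Given the scopes and the tables outside $B$, the instances $X$ and $X'$ are independent. Theorem 3.1 applies to $B$ by exchangeability. Thus

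$$\Pr(g(X)=\mathbf 1_{\mathrm{SAT}})=\mathbb E\big[g(X')\pi+(1-g(X'))(1-\pi)\big]+o(1).$$

This proves the accuracy bound and its attainment. Theorem 3.4 gives the statement for $\alpha>\alpha_c$.

To verify stability of the two classes, we use the two-copy device of Blais et al. (2010). Fix the scopes and draw independent lists of tables $R^0,R^1$. For $z\in\{0,1\}^m$, use table $R_a^{z_a}$ at position $a$. The expected average sensitivity of the resulting function of $z$ is $I(g)$. Each table entry is $0$, $1$, $z_a$ or $1-z_a$. Polynomial degree and circuit depth therefore do not increase, and the bounds of Kane and Boppana give $I(g)=o(m)$.

Finally, let $f\in\mathcal H_{\le D}$ and choose $\ell\to\infty$ with $\ell D/m\to0$. Given the scopes, each component in the orthogonal decomposition of $f$ over the independent tables involves at most $D$ of them. A uniform $\ell$-set meets that component with probability at most $\ell D/m$. For some set $B$, it follows that

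$$\big\|f-\mathbb E[f\mid S,(R_a)_{a\notin B}]\big\|_2^2\le\ell D/m.$$

Cauchy–Schwarz and Theorem 3.1 prove the last assertion. □

## C Extended Related Work

**Model RB and its critical window.** Xu & Li (2000) located the threshold density, and the overlap function in Lemma B.3 comes from their second-moment calculation. Zhao et al. (2008) enclosed the transition in an interval of length $O(n^\epsilon)$, for some $\epsilon<1$, ending at $m_1+O(1)$. The exponent $1-\alpha c_1$ already appears in their estimates. In the predictable phase, Theorem 3.2 identifies it as the exponent of the displacement of the window, whose width has a smaller exponent. Xu & Zhou (2023) give second-moment bounds on the satisfiability probability at the critical point of a symmetrized model, under conditions that include $\alpha c_1>1$. We do not use their complexity claims. W. Xu et al. (2015) study the clustering of solutions.

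**Predicting satisfiability.** L. Xu et al. (2012) and Cameron et al. (2020) found empirically that classifiers beat chance on random 3-SAT at its transition. Wilson (2002) showed that fluctuations of local structure force the random k-SAT window to have width at least of order $\sqrt n$. OpenAI (2026) proved that the k-SAT hitting time has linear variance. Wilson's mechanism is the closest precedent for our predictable phase, but those results concern fixed domains. Anonymous (2027) supplies the local-global question for Model RB, the graph encoding, and the class $\mathcal H_{\le D}$. Theorem 3.4 is a strong form of noise sensitivity in the sense of Benjamini et al. (1999).

**Sources of the techniques.** Weighting a solution by a reciprocal count goes back to the harmonic mean formula of Aldous (1989). In Model RD, $e^T$ is the expected number of solutions in which no single variable can be lowered, given the scopes. Counting such solutions is the first-moment method of Dubois & Boufkhad (1997) and Kirousis et al. (1998). Differentiating a Laplace transform and applying Harris's inequality is due to Janson (1990). Lemma B.4 adds a first-solution argument to that method, which bounds the effect of distant solutions independently of their number.
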